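# A Counting Proof of the Termination Theorem for Cost Sensitive Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system that pays for each answer must decide when to close a question. Gao, Liu, Ooi, Wang and Chen (SIGMOD 2013) study this decision for majority voting on a two-choice question, with a Beta prior on answer accuracy, a fixed cost per answer and a fixed error loss. Their Termination Theorem says that stopping is optimal whenever the vote is not tied and the majority count has reached an explicit threshold.

In this paper, we prove that theorem, with the same threshold, by a short count. Only an answer bought at a tie can change the result. Starting from an untied vote, the expected number of such answers is at most one third of the expected number of answers bought. The proof uses no dynamic programming recursion, induction or monotonicity of the optimal profit. The same count shows that, for a fixed Beta prior with mean above 1/2 and a sufficiently large ratio of loss to cost, the integer threshold is within one of the best possible.

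**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes

**Keywords:** Crowdsourcing, Optimal stopping, Majority voting

## 1. INTRODUCTION

Crowdsourcing systems compensate for unreliable workers by asking the same question several times and taking a vote. Each extra answer has a price, so the system must weigh that price against the risk of a wrong result. Gao et al. [2] make this trade-off precise for two-choice questions. An answer costs $C_Q$, a wrong result loses $L_Q$, and the unknown accuracy of an answer has a Beta prior with parameters $a,b$.

The problem has infinitely many states. It can be solved by a finite dynamic program because of the Termination Theorem [2, Theorem 4.5]: at an untied vote, it is optimal to stop once the majority has at least

$$\frac12\left(\frac{L_Q(a-b)}{6C_Q}-(a+b)\right)$$

answers. Looking one answer ahead does not prove this. Beyond the threshold, an answer bought at a tie may still be worth three times its price, and a strategy may pass through many ties.

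The proof in [2], the only one we know of, analyzes the recursion for the optimal profit. It relies on two monotonicity properties of that profit, stated without proof, and on the existence of a distant state where stopping is optimal. It then descends from that state by a lemma proved by contradiction. The one-step quantities come from Gamma function formulas for the posterior accuracy.

In this paper, we bound the profit of an arbitrary strategy directly, and none of those steps is needed. Our contributions are the following:

- We give a short, self-contained proof of the Termination Theorem at full strength. It covers unbounded, randomized and budget-limited strategies together.
- We use the same count to characterize the smallest valid threshold. For fixed $a>b>0$ and sufficiently large $L_Q/C_Q$, the integer threshold of [2] exceeds it by at most one.

Section 2 sketches the idea and Section 3 fixes the model. Section 4 contains the whole proof. Section 5, on which the proof does not depend, treats the exact threshold. Section 6 discusses earlier work, and Section 7 concludes.

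## 2. OVERVIEW

In this section, we explain where the threshold comes from.

An answer bought when one choice leads can at most level the vote, so it need not change the result. All improvement therefore comes from answers bought at ties. The hypothesis of the theorem says that each of these is worth at most $3C_Q$.

Ties, however, must be paid for. A tie is created by an answer bought at a lead of one, and such an answer creates a tie with probability at most $1/2$. On average, each answer bought at a tie thus requires at least two other answers. A strategy pays for at least three answers to gain at most the price of three.

## 3. PRELIMINARIES

We use the model and notation of [2].

**Answers.** A question $Q$ has an unknown true value $Y\in\{0,1\}$ and an unknown answer accuracy $A_Q$.

ASSUMPTION 1. *$Y$ is uniform. $A_Q$ is independent of $Y$ and has density proportional to $x^{a-1}(1-x)^{b-1}$ on $(0,1)$, where $a,b>0$. Given $Y$ and $A_Q$, the answers are independent, and each equals $Y$ with probability $A_Q$.*

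The uniform prior on $Y$ is implicit in the Bayes formulas of [2]. That paper also takes $a>b$, which Section 4 does not need.

**Status.** A *history* is a finite sequence of answers. Its *status* is $(m,l)$, with $m\ge l$, if one value occurs $m$ times and the other $l$ times. A status $(k,k)$ is a *tie*. Given $A_Q=x$, a particular history with status $(m,l)$ has probability

$$\tfrac12\,x^m(1-x)^l+\tfrac12\,x^l(1-x)^m, \tag{1}$$

with one term for each value of $Y$.

**Result.** The *result* is the majority value. At a tie the two terms of (1) agree, so each value is correct with probability $1/2$ and the tie-breaking rule does not affect expected profits. We choose to *keep the previous result at a tie*. Then an answer bought at an untied status never changes the result.

**Strategy.** Starting from a given history, a *strategy* repeatedly decides whether to stop or to buy another answer. It may use the answers seen so far and independent coin tosses. We write $N$ for the number of further answers it buys.

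## 4. TERMINATION IN THE LINEAR MODEL

In this section, we define the profit, compute two one-step probabilities, and prove the theorem.

### 4.1 Profit

Fix a question value $V_Q$, an error loss $L_Q\ge0$ and an answer cost $C_Q>0$.

DEFINITION 4.1. *A question closed after $n$ answers earns $V_Q-nC_Q$ if its result is correct, and $V_Q-L_Q-nC_Q$ otherwise. At status $(m,l)$, let $P_S(m,l)$ be the expected profit of stopping at once. Let $P_C(m,l)$ be the supremum of the expected profit over strategies with $N\ge1$.*

A strategy with $E[N]=\infty$ has expected profit $-\infty$, so we only consider strategies with $E[N]<\infty$.

We charge each answer once, as do Definition 4.1 and the proof of Theorem 4.5 in [2]. Read literally, the displayed recursion for $P_C$ in [2] charges each further answer a second time. This only lowers $P_C$, so Theorem 4.1 below covers that reading too.

### 4.2 One-Step Estimates

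LEMMA 4.1. *After any history with status $(k,k)$, one more answer changes the probability of a correct result by*

$$MI(k,k)=\frac{a-b}{2(a+b+2k)}.$$

PROOF. By (1), the posterior of $A_Q$ is the Beta distribution with parameters $a+k,\ b+k$. The next answer becomes the result. It is correct with probability equal to the posterior mean, $(a+k)/(a+b+2k)$. The current result is correct with probability $1/2$. Subtracting gives the claim. □

LEMMA 4.2. *After any history with status $(k,k-1)$, the probability $q_k$ that the next answer creates a tie is at most $1/2$.*

PROOF. Given $A_Q=x$, formula (1) assigns probability $\frac12\big(x(1-x)\big)^{k-1}$ to the history and $\big(x(1-x)\big)^k$ to its one tied extension. The ratio is $2x(1-x)\le 1/2$. Now average over the posterior of $A_Q$. □

### 4.3 The Stopping Decision

THEOREM 4.1 (TERMINATION THEOREM [2]). *Under Assumption 1, if $l<m$ and*

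$$m\ \ge\ \frac12\left(\frac{L_Q(a-b)}{6C_Q}-(a+b)\right),$$

*then $P_S(m,l)\ge P_C(m,l)$.*

PROOF. Fix a strategy starting at $(m,l)$, and let $G$ be its expected profit minus $P_S(m,l)$. Let $t_k$ and $u_k$ be the probabilities that it buys an answer at $(k,k)$ and at $(k,k-1)$, respectively. No status is visited twice, and only ties with $k\ge m$ can be reached.

Only answers bought at ties change the result. Adding up their effects by Lemma 4.1 gives

$$G=\sum_{k\ge m}t_k\,L_Q\,MI(k,k)\;-\;C_Q\,E[N]. \tag{2}$$

Expectations may be taken term by term here, because the result changes at most $N$ times and $E[N]<\infty$.

The strategy does not start at a tie, and $(k,k)$ can be entered only from $(k,k-1)$. Lemma 4.2 therefore gives $t_k\le q_ku_k\le u_k/2$, and so

$$E[N]\ \ge\ \sum_{k\ge m}(t_k+u_k)\ \ge\ 3\sum_{k\ge m}t_k. \tag{3}$$

The hypothesis on $m$ says that $L_Q(a-b)\le 6C_Q(a+b+2m)$. Hence $L_Q\,MI(k,k)\le 3C_Q$ for every $k\ge m$. By (2) and (3),

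$$G\ \le\ 3C_Q\sum_{k\ge m}t_k-C_Q\,E[N]\ \le\ 0. \qquad\square$$

### 4.4 Constraints

The proof bounds each strategy separately. The theorem therefore remains true under any restriction on strategies that still permits stopping at once. This includes the budget constraint of [2, Section 4.4] and any finite horizon.

## 5. THE EXACT THRESHOLD

In this section, we show how little the count loses. Each answer is charged once, as in Definition 4.1, and strategies are unrestricted.

Call an integer $K\ge1$ *valid* if $P_S(m,l)\ge P_C(m,l)$ whenever $m\ge K$ and $l<m$. Keeping $q_k$ in place of its bound $1/2$ identifies the valid integers.

THEOREM 5.1. *Under Assumption 1, $K$ is valid if and only if*

$$L_Q\,MI(k,k)\le\left(1+\frac1{q_k}\right)C_Q \tag{4}$$

*for every $k\ge K$.*

PROOF. Suppose (4) holds for all $k\ge K$, and start at an untied status with $m\ge K$. By (2), the first inequality of (3), and $t_k\le q_ku_k$,

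$$G\le C_Q\sum_{k\ge m}\left(\frac{t_k}{q_k}-u_k\right)\le0.$$

Conversely, suppose (4) fails at some $k\ge K$. Starting from $(k,k-1)$, buy one answer, buy a second only if the first creates a tie, and then stop. By (2), this strategy has

$$G=q_kL_Q\,MI(k,k)-(1+q_k)C_Q>0. \qquad\square$$

We now compare the smallest valid integer $M^*$ with the bound used in [2],

$$M=\left\lceil \tfrac12\big(\rho-(a+b)\big)\right\rceil,\qquad\text{where }\ \rho=\frac{L_Q(a-b)}{6C_Q}.$$

THEOREM 5.2. *Under Assumption 1, fix $a>b>0$. For all sufficiently large $L_Q/C_Q$, we have $M^*\in\{M-1,M\}$. In particular, the constant 6 in Theorem 4.1 cannot be replaced by a larger one.*

PROOF. Theorem 4.1 gives $M^*\le M$ once $M\ge1$.

Put $n=a+b+2k$ and $\delta=a-b$. By the proof of Lemma 4.2, $q_k$ is the mean of $2x(1-x)$ under the Beta distribution with parameters $a+k-1,\ b+k-1$. Thus

$$q_k=\frac{2(a+k-1)(b+k-1)}{(n-2)(n-1)}=\frac{(n-2)^2-\delta^2}{2(n-2)(n-1)}.$$

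Since $L_Q\,MI(k,k)=3C_Q\rho/n$, condition (4) is equivalent to

$$3\rho\le 3n+\varepsilon_k,\qquad\text{where }\ \varepsilon_k=\frac{2n(n-2+\delta^2)}{(n-2)^2-\delta^2}. \tag{5}$$

Note that $\varepsilon_k\to2$ as $k\to\infty$.

Take $k=M-2$. Then $n<\rho-2$, so $3\rho>3n+6$. If $L_Q/C_Q$ is large, then $k$ is large and $\varepsilon_k<6$, so (5) fails. Theorem 5.1 gives $M^*\ge M-1$. A constant larger than 6 would make $M-2$ valid for large $L_Q/C_Q$, which we have just excluded. □

For example, take the prior $a=6$, $b=2$ used in [2], with $L_Q=1000\,C_Q$. Then $3\rho=2000$ and $M=330$. The right side of (5) is about $1994.05$ at $k=328$ and about $2000.05$ at $k=329$. Hence $M^*=329$.

## 6. RELATED WORK

The closest work is that of Gao et al. [2], to whom the model and Theorem 4.1 are due. The local facts in our proof are also theirs. Their Theorem 4.4 shows that the marginal income vanishes away from ties and gives its value at ties. The proof of their Lemma 4.1 uses the bound $1/2$ on the probability of a tie and arrives at the comparison with $3C_Q$. We have rederived these facts from (1). Our contribution is the count (3), which combines them without any knowledge of the optimal profit.

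Bounding the sample size of a Bayes sequential procedure is a classical problem. Moriguti and Robbins [4] studied a Bayes test of whether a Bernoulli parameter exceeds $1/2$. Ray [5] gave general sufficient conditions for truncation, with bounds on the exact stage of truncation. Section 5 belongs to this tradition, and we claim no priority for the idea of locating the last continuation state by a short look-ahead.

Hay et al. [3, Theorems 9 and 10] bound Bernoulli sampling using the principle that stopping is optimal on a set of states that is closed under transitions and on which no single observation is profitable. Here that principle requires $L_Q\,MI(k,k)\le C_Q$, which gives the threshold with 2 in place of 6. This weaker bound is also noted in [2]. Inequality (3) supplies the missing factor of three.

Boyarskaya and Ipeirotis [1] analyze fixed-margin voting, including posterior estimates under a Beta prior. Recent work on voting among language model samples [6] breaks ties by first appearance and uses the fact that an answer affects correctness only by changing the leader. Our tie convention serves the same purpose.

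## 7. CONCLUSION

For two-choice majority voting with a Beta prior and linear costs, the Termination Theorem follows from comparing two numbers. Beyond the threshold, an answer bought at a tie is worth at most $3C_Q$. From an untied start, a strategy buys on average at least three answers for each one it buys at a tie. This gives a short and complete proof, and replacing $1/2$ by the exact probability of a tie gives the smallest valid threshold.
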